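# WHAT FULL-BLOCK MULTIPLIERS CERTIFY IN EQUILIBRIUM NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equilibrium networks are usually certified with one multiplier per neuron. The static one-block certificate, which has $2^m$ vertex conditions for $m$ neurons, has been used as a reference for this choice and conjectured to lose nothing against the slope abstraction. We refute the conjecture with three neurons and determine what both certificates achieve. Well-posedness for slopes in $[-1,1]$ guarantees a diagonal certificate for slopes in $[-t_j,t_j]$ if and only if $\sum_j\arctan t_j\le\pi/2$. The worst-case price of diagonal multipliers in slope range is therefore exactly $\cot(\pi/2m)$. The one-block certificate recovers at most a factor $\pi/2$ of it, and guaranteeing a factor $m^{1-\epsilon}$ is NP-hard. The one-block certificate does characterize another property: it exists precisely when a linear preconditioner makes the fixed-point equation strongly monotone for all admissible activations. We give an algorithm that computes the exact equilibrium of every such ReLU model, in time polynomial in the lengths of the input and of a certificate, without being given the certificate. This yields a polynomial-time class of linear complementarity problems that strictly contains the diagonally stable ones and includes matrices with exponential handicap under every diagonal rescaling.

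## 1 INTRODUCTION

A deep equilibrium model (DEQ) defines its hidden state by the equation $z=\phi(Wz+Ux+b)$ (Bai et al., 2019). Its user needs to know whether the solution exists and is unique, how fast it moves with $x$, and how to compute it. The standard semidefinite answer keeps only the slope interval of each activation and attaches one scalar multiplier to each neuron (Revay et al., 2020; Havens et al., 2023).

Anonymous (2027) measures what this diagonal choice loses. For DEQs the reference is the *static one-block certificate*, the top of a hierarchy of block multipliers. On the evidence of 270 random instances, that paper conjectures, without claiming it, that the reference is the best bound obtainable from the slope intervals when $U$ has full row rank. For ReLU, it would then equal the Lipschitz constant. That paper also derives uniqueness of the equilibrium from the certificate, but not existence.

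We show that the reference can be far from this best bound, because it characterizes the convergence of a family of solvers. That interpretation also leads to an algorithm. Following Anonymous (2027), we call a result *exact* when it characterizes a property and *class-exact* when it is optimal within a stated class of certificates.

Table 1: Three conditions on a model with $m\ge2$ neurons.

| condition | worst-case loss in slope range | computation of the equilibrium |
|---|---|---|
| diagonal certificate | exactly $\cot(\pi/2m)$ | monotone operator methods (known) |
| one-block certificate | at least $\frac2\pi\cot(\pi/2m)$ | polynomial time, certificate not supplied |
| well-posedness | none | linear convergence, rate set by conditioning |

**Contributions and significance.**

- *The conjecture is false* (§4). It fails for three ReLU neurons with arbitrarily small $\|W\|$. A three-neuron model with Lipschitz constant below $3.31$ has no finite one-block gain (Theorem 2).
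- *The worst-case price* (exact; §5). An angle condition decides when diagonal multipliers always suffice (Theorem 3). The entire block hierarchy gains at most $\pi/2$ in slope range (Proposition 4). An equivalent implementation of the same function can erase its advantage (Theorem 6).
- *The meaning of the reference* (exact and class-exact; §6). The one-block certificate characterizes monotonicity after preconditioning. Its gain is the best storage-based gain over all splitting iterations (Theorem 8).
- *Equilibria in polynomial time* (§7). The mere existence of a one-block certificate suffices for efficient computation. None of its $2^m$ conditions has to be checked (Theorem 9).

## 2 RELATED WORK

**Certificates for equilibrium models.** Monotonicity (Winston & Kolter, 2020), diagonal multipliers (Revay et al., 2020) and non-Euclidean contraction (Jafarpour et al., 2021) each give well-posedness and a convergent iteration. Borisevich (2026) gives polynomial complexity bounds under polynomially bounded conditioning. Theorem 9 depends on conditioning only through its logarithm.

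**Full-block multipliers.** Unrestricted full-block multipliers are lossless, and concavity is a standard restriction that reduces their validity to vertex tests (Iwasaki & Hara, 1998; Scherer, 2001). Scherer (2005) gives tests for the exactness of such relaxations on a given instance. Our question concerns the worst case. Proposition 4 transfers the Gaussian argument and the constant of the matrix cube theorem (Ben-Tal & Nemirovski, 2002) to multipliers.

**The real structured singular value.** The well-posedness radius below is the reciprocal of the real structured singular value for nonrepeated scalars. The linear order of its gap from diagonal scaling is known from Megretski (1993) and Rump (1997; 2001), and the skew-symmetric sign matrix that we use is an example of Rump's. The eigenvalue bound for P-matrices of Kellogg (1972) and the secant condition for cyclic systems (Arcak & Sontag, 2006) involve the same angle $\pi/m$. Theorem 3 gives the exact criterion for all matrices and unequal ranges. Its proof combines Gaussian rounding with a union bound, as in Luo et al. (2007).

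Computing the radius is NP-hard (Poljak & Rohn, 1993), also within some constant factor (Coxson & DeMarco, 1994). Fu (1997) excludes every approximation factor when parameters may be repeated. Proposition 7 needs no repetition.

**Complementarity and cutting planes.** Solving every well-posed ReLU model amounts to the P-matrix linear complementarity problem (LCP), which contains simple stochastic games (Gärtner & Rüst, 2005). Interior-point bounds are polynomial in a parameter called the handicap (Kojima et al., 1991). The ellipsoid method handles contractions in a known Euclidean norm (Sikorski et al., 1993). We run it over affine maps and query the zero of the current map. This device comes from the computation of correlated equilibria (Papadimitriou & Roughgarden, 2008; Daskalakis et al., 2025) and expected variational inequalities (Zhang et al., 2025). We show that a one-block certificate forces it to solve the equation itself.

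## 3 PRELIMINARIES AND PROBLEM STATEMENT

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $|v|_P^2=v^\top Pv$. The all-ones vector is $\mathbf 1$. Proofs are in Apps. A–C.

**Models and the abstraction.** A model with $m$ neurons is
$$z=\phi(\sigma),\qquad \sigma=Wz+Ux+b,\qquad F(x)=Vz+Dx+c. \tag{1}$$
The activation acts coordinatewise, and its difference quotients lie in given intervals. Hence $\phi(\sigma)-\phi(\tilde\sigma)=K(\sigma-\tilde\sigma)$ for some $K$ in a box $\mathfrak B$ of diagonal matrices. For a fixed input, put
$$R(\sigma)=\sigma-W\phi(\sigma)-Ux-b,\qquad J_K=I-WK.$$
The model is *well posed* on $\mathfrak B$ if every $J_K$ is invertible. By Proposition 11, it then has a unique equilibrium for every admissible activation. Its *box gain* is
$$\gamma_{\rm box}=\max_{K\in\mathfrak B}\|D+V(I-KW)^{-1}KU\|.$$
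For ReLU and $U$ of full row rank, $\gamma_{\rm box}$ is the Lipschitz constant of $F$ (App. A).

**Static certificates.** A *one-block multiplier* is a quadratic form $\Pi(f,\sigma)$ on $\mathbb R^{2m}$ such that, for all $f$, $\sigma$ and all vertices $K$ of $\mathfrak B$,
$$\Pi(f,0)\le0,\qquad \Pi(K\sigma,\sigma)\ge0. \tag{2}$$
The first condition makes $\Pi$ concave in $f$, so the second extends to all of $\mathfrak B$. A *diagonal multiplier* for the intervals $[\alpha_j,\beta_j]$ is $\sum_j\lambda_j(f_j-\alpha_j\sigma_j)(\beta_j\sigma_j-f_j)$ with $\lambda\ge0$.

A multiplier *separates* if $\Pi(z,Wz)<0$ for $z\ne0$, which implies well-posedness. It *certifies the gain* $\sqrt g$ if
$$|Vz+Dx|^2-g|x|^2+\Pi(z,Wz+Ux)\le0\quad\text{for all }z,x. \tag{3}$$
A large multiple of a separating multiplier certifies some finite gain. The infimal certified gains satisfy $\gamma_{\rm box}\le\gamma_{\rm full}\le\gamma_{\rm diag}$. Every block level of Anonymous (2027) lies between the last two.

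**Centred slopes.** For a well-posed model with slopes in $[0,1]$, the activation $2\phi-\mathrm{id}$ gives an equivalent model with slopes in $[-1,1]$ and matrix $(2I-W)^{-1}W$. ReLU becomes the absolute value. The substitution preserves (2), (3) and diagonality, and it is reversible for well-posed models. Except in statements about ReLU, we use centred slopes and write
$$\mathfrak B(t)=\{\operatorname{diag}(k):|k_j|\le t_j\},\qquad t_j>0.$$
A scalar $t$ means that all $t_j$ are equal, and the default box is $\mathfrak B(1)$.

**Problem statement.** Let $r_{\rm diag}\le r_{\rm full}\le r_{\rm box}$ be the suprema of the $r$ for which, on $\mathfrak B(r)$, a diagonal multiplier separates, a one-block multiplier separates, and the model is well posed. We ask whether $\gamma_{\rm full}=\gamma_{\rm box}$, how far apart these radii can be when finite, and what a one-block certificate implies about computing the equilibrium.

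## 4 THE REFERENCE IS NOT EXACT

Concavity forces a multiplier to accept more than the activations can produce.

**Lemma 1 (Projection).** *Let $\Pi$ satisfy (2). Let $f,\sigma,z$ be square-integrable random vectors with $f=K\sigma$ for a random $K\in\mathfrak B$. If $\mathbb E(f-z)\sigma^\top=\mathbb E(f-z)z^\top=0$, then $\mathbb E\,\Pi(z,\sigma)\ge0$.*

*Proof.* The cross terms vanish, so $0\le\mathbb E\,\Pi(f,\sigma)=\mathbb E\,\Pi(z,\sigma)+\mathbb E\,\Pi(f-z,0)$. The last term is nonpositive. □

In particular, the lemma applies when $\mathbb E\sigma=0$ and $z=f-\mathbb Ef$.

**Theorem 2 (Three ReLU neurons).** *Take slopes in $[0,1]$ and $D=0$.*

*(i) Let $W=we_2e_1^\top$ with $0<w<1$, $U=[(1,0,1)^\top,\ \eta I]$ and $V=(0,1/w,-1)$. Then $\gamma_{\rm box}\to1$ as $\eta\to0$, whereas*
$$1.059<\sqrt{91}/9\le\gamma_{\rm full}<\infty\qquad\text{for every }\eta.$$

*(ii) Let $W=-aC$ with $a\ge1$, where $Ce_j=e_{j+1}$ is the cyclic shift on $\mathbb R^3$, and let $U=V=I$. The model is well posed, with Lipschitz constant $(a+\sqrt{a^2+4})/2$. A diagonal multiplier separates if and only if $a<2$. A one-block multiplier separates if and only if $a<3$. For $a<3$ we have $\gamma_{\rm full}\ge1/(3-a)$, and for $a\ge3$ we have $\gamma_{\rm full}=\infty$.*

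Both lower bounds use Lemma 1 with three equally likely outcomes (App. B.1). Part (i) shows that neither contractivity nor the absence of feedback rescues the conjecture.

## 5 THE WORST-CASE PRICE

**Theorem 3 (Angle law; exact).** *For $t\in(0,1]^m$, the following are equivalent:*

*(a) $\sum_j\arctan t_j\le\pi/2$;*

*(b) every model that is well posed on $\mathfrak B(1)$ has a separating diagonal multiplier on $\mathfrak B(t)$.*

*If $p=1-\frac2\pi\sum_j\arctan t_j$ is positive, every such model also satisfies $\gamma_{\rm diag}(t)\le\sqrt2\,p^{-3/2}\gamma_{\rm box}(1)$.*

*Proof idea.* If no diagonal multiplier separates, some Gaussian vector satisfies the slope constraints of $\mathfrak B(t)$ in mean square. A sample violates the $j$th constraint of $\mathfrak B(1)$ with probability at most $\frac2\pi\arctan t_j$. Well-posedness requires every nonzero sample to violate some constraint. For the converse, a cycle of neurons rotates a planar vector through the angle $\pi$ (App. B.2). □

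**Proposition 4 (One block against the diagonal).** *For every one-block multiplier $\Pi$ on $\mathfrak B(t)$, there is a diagonal multiplier $\Pi'$ on $\mathfrak B(2t/\pi)$ with $\Pi'\le\Pi$ pointwise. Hence $\gamma_{\rm diag}(2t/\pi)\le\gamma_{\rm full}(t)$ and $r_{\rm full}\le\frac\pi2r_{\rm diag}$.*

**Corollary 5 (Price at width $m$).** *For $m\ge2$,*
$$\sup_W\frac{r_{\rm box}}{r_{\rm diag}}=\cot\frac{\pi}{2m},\qquad \frac2\pi\cot\frac{\pi}{2m}\le\sup_W\frac{r_{\rm box}}{r_{\rm full}}\le\cot\frac{\pi}{2m}.$$

Thus the diagonal and one-block radii are always close, even when both miss the true radius by a factor proportional to the width.

### 5.1 Equivalent implementations and hardness

**Theorem 6 (Loss of the one-block advantage).** *Consider a well-posed model with absolute-value activations. For every integer $L\ge2$, there is a well-posed model with $mL$ such neurons, the same function $F$ and the same box gain, whose one-block gain is at least*
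$$\gamma_{\rm diag}\big(1-2e^{-L/2}\big)\quad\text{of the original model.}$$
*If $U$ has no zero row, this lower bound tends to $\gamma_{\rm diag}(1)$ as $L\to\infty$.*

Each neuron is replaced by $L$ coupled copies that together compute the same activation. Shrinking the slopes of the copies by $2/\pi$ barely changes their effective slope range, so Proposition 4 loses almost nothing (App. B.4). The same construction amplifies hardness.

**Proposition 7 (Hardness).** *For every $\epsilon>0$, it is NP-hard to approximate $r_{\rm box}$ within a factor $m^{1-\epsilon}$.*

Unless P = NP, no polynomial-time test improves the exponent in the diagonal guarantee.

## 6 WHAT THE REFERENCE CHARACTERIZES

For a matrix $N$ with $I-NW$ invertible, define the *splitting iteration*
$$z_k=\phi(\sigma_k)+N(\sigma_{k+1}-\sigma_k),\qquad \sigma_{k+1}=Wz_k+Ux_k+b,\qquad y_k=Vz_k+Dx_k+c. \tag{4}$$
Each step solves a linear system. Its fixed points are those of (1), and $N=0$ gives the ordinary fixed-point iteration. Let $\gamma_{\rm vx}(N)$ be the infimum of the $\sqrt g$ for which some $P\succeq0$ satisfies
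$$|\Delta\sigma_{k+1}|_P^2-|\Delta\sigma_k|_P^2\le g|\Delta x_k|^2-|\Delta y_k|^2 \tag{5}$$
for all increments and all slopes in the box. This is the storage-based vertex value of Anonymous (2027), applied to (4).

**Theorem 8 (Certificates and solvers; exact, class-exact for the gain).** *The following are equivalent:*

*(a) a one-block multiplier separates;*

*(b) some matrix $S$ satisfies $\langle Sv,J_Kv\rangle>0$ for all $v\ne0$ and all vertices $K$;*

*(c) some matrix $H$ satisfies $\|I-HJ_K\|<1$ for all $K$ in the box.*

*When they hold, $\gamma_{\rm full}=\inf_N\gamma_{\rm vx}(N)$.*

Condition (b) says that $S^\top R$ is strongly monotone for every admissible activation. Condition (c) says that $\sigma\maps\sigma-HR(\sigma)$ is a contraction. Anonymous (2027) shows that static certificates dominate storage certificates for $N=0$. By Theorem 8, at the one-block level the whole difference comes from the choice of iteration (App. C.1).

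## 7 COMPUTING EQUILIBRIA WITHOUT THE CERTIFICATE

The matrix $S$ is specified by $2^m$ inequalities, and the contraction factor in (c) may be exponentially close to one. We avoid both difficulties because the inequality $\langle S(\sigma-\sigma^\star),R(\sigma)\rangle\ge0$ is *linear* in the unknown affine map $\sigma\mapsto S(\sigma-\sigma^\star)$. Each evaluation of $R$ therefore gives a cut in the space of affine maps.

**Algorithm 1** (cutting planes over affine maps).

*Input:* an evaluator for $R$, and numbers $0<\epsilon\le\varrho$ and $0<\delta\le1$. Put $\eta=\delta\epsilon/(6\varrho)$.

1. Start with the Frobenius ball of radius $2$ about the origin in $\mathbb R^{m\times(m+1)}$.
2. Let $\theta=[A,\ a]$ be the centre of the current ellipsoid. Choose $\eta'\in\{0,\eta/m,\dots,\eta\}$ with $A+\eta'I$ invertible.
3. Put $\xi=-(A+\eta'I)^{-1}a$ and evaluate $R(\varrho\xi)$. Stop if it is zero.
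4. Make the central-cut ellipsoid update that keeps $\{\theta':\langle R(\varrho\xi),(\theta'-\theta)(\xi,1)\rangle\ge0\}$. Return to step 2.

**Theorem 9 (Polynomial-time equilibria).**

*(i) Let $R:\mathbb R^m\to\mathbb R^m$ be any map with a unique zero $\sigma^\star$, where $|\sigma^\star|\le\varrho$. Suppose that some unknown $S$ with $\|S\|_F\le1$ satisfies*
$$\langle S(\sigma-\sigma^\star),R(\sigma)\rangle\ge\delta\,|\sigma-\sigma^\star|\,|R(\sigma)|\qquad\text{for all }\sigma. \tag{6}$$
*Then Algorithm 1 queries a point within $\epsilon$ of $\sigma^\star$ in $O\big(m^4\log\frac{2\varrho}{\delta\epsilon}\big)$ steps.*

*(ii) There is a deterministic algorithm with the following guarantee. Suppose that a rational ReLU model has a separating one-block multiplier of bit length $B$. Given only the model and a rational input, the algorithm returns the exact equilibrium in time polynomial in $B$ and the input length.*

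Part (i) assumes no particular architecture. For a Lipschitz $R$, one can return the query with the smallest residual.

With $W=I-M$, part (ii) solves the LCP
$$p\ge0,\qquad w=Mp+q\ge0,\qquad p^\top w=0$$
whenever a single matrix $S^\top$ makes all $2^m$ matrices $(I-K)+MK$ positive definite by left multiplication. Here $K$ ranges over the diagonal $0/1$ matrices, and definiteness refers to the symmetric part.

This class contains every diagonally stable $M$, that is, every $M$ with $\Lambda M+M^\top\Lambda\succ0$ for some positive diagonal $\Lambda$. Theorem 2(ii) shows that the inclusion is strict.

The guarantee also does not follow from bounds polynomial in the handicap. The handicap of $M$ is the least $\kappa\ge0$ such that, for all $p$, the negative terms $p_j(Mp)_j$ have total magnitude at most $1+4\kappa$ times the sum of the positive terms.

**Proposition 10 (Beyond polynomial handicap).** *For each $n\ge1$, there is a rational $8\times8$ matrix $M$ that has a separating one-block multiplier, both of bit length $O(n)$, and whose handicap is at least $(2^n/3-1)/4$ after every positive diagonal scaling of its rows and columns.*

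When no multiplier separates, a simple iteration still converges, with polynomial rather than logarithmic dependence on conditioning.

**Proposition 11 (Existence for every well-posed model).** *Let $\ell>0$ be the least singular value of any $J_K$ with $K\in\mathfrak B(1)$, and let $L_0=1+\|W\|$. For every admissible activation, the iteration*
$$r=R(\sigma),\qquad d_j=\operatorname{sgn}(r_j)\max\{|r_j|-|(W^\top r)_j|,\,0\},\qquad \sigma^+=\sigma-d/L_0^2$$
*converges to the unique equilibrium, with $|R(\sigma^+)|^2\le(1-\ell^2/L_0^2)|R(\sigma)|^2$.*

The direction $d$ is a minimum-norm generalized gradient in the spirit of Goldstein (1977). The box structure gives it a closed form.

## 8 CONCLUSION AND LIMITATIONS

**What this means in practice.** Agreement between diagonal and one-block bounds does not show that either is close to the box gain. That conclusion needs lower bounds from actual slope patterns, such as those in the audits of Anonymous (2027), which our results leave intact. A separating block multiplier does guarantee that the equilibrium exists and can be computed efficiently.

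**Limitations and future work.** The price results concern the worst case and do not describe typical trained models. For the one-block certificate, the worst-case radius ratio is determined only up to $\pi/2$. Algorithm 1 has a large polynomial exponent and has not been tested numerically. The running time in Theorem 9(ii) depends on the length of a certificate, which we do not bound in terms of the input. We do not obtain a polynomial-time algorithm for all P-matrix LCPs.

## A GUIDE TO THE PROOFS

Table 2: Locations and dependencies.

| result | proved in | proof uses |
|---|---|---|
| Theorem 2 | App. B.1 | Lemma 1, Theorem 8 |
| Theorem 3 | App. B.2 | Lemmas 12, 13, 14 |
| Proposition 4, Corollary 5 | App. B.3 | Lemma 1, Theorem 3 |
| Theorem 6, Proposition 7 | App. B.4 | Lemma 12, Proposition 4 |
| Theorem 8 | App. C.1 | linear algebra |
| Theorem 9 | App. C.2 | Theorem 8, ellipsoid method |
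| Propositions 10, 11 | App. C.3 | direct calculation |

**The box gain for ReLU.** As a function of one slope $k$, the matrix in the definition of $\gamma_{\rm box}$ has the form $G_0+\frac{k}{1-\omega k}G_1$, with no pole in the slope interval. It therefore traces a line segment, and its norm is maximized at an endpoint. So the maximum over the box occurs at a vertex. If $U$ has full row rank, every $\sigma$ is the equilibrium preactivation for some input. Every vertex then occurs on an open set of inputs, and $\gamma_{\rm box}$ is the Lipschitz constant.

Let $T_L$ be the $L\times L$ matrix with entries $(T_L)_{ji}=\operatorname{sgn}(j-i)$.

**Lemma 12 (Chain).** *For $k\in(-1,1)^L$ and $s\in\mathbb R$, the system $z_j=k_j\big(s+(T_Lz)_j\big)$ has a unique solution. Each $s+(T_Lz)_j$ is a positive multiple of $s$, and*
$$\sum_jz_j=h(k)s,\qquad h(k)=\tanh\Big(\sum_j\operatorname{artanh}k_j\Big).$$

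*Proof.* Put $y_j=\frac12\big(s+\sum_{i\le j}z_i-\sum_{i>j}z_i\big)$ for $0\le j\le L$. This change of variables is invertible, and
$$z_j=y_j-y_{j-1},\qquad s=y_0+y_L,\qquad s+(T_Lz)_j=y_j+y_{j-1}. \tag{7}$$
The system becomes $y_j=\frac{1+k_j}{1-k_j}y_{j-1}$. All these ratios are positive, and $\sum_jz_j=y_L-y_0$. The claims follow. □

## B PROOFS OF THE PRICE RESULTS

### B.1 Three neurons

*Proof of Theorem 2(i).* At $\eta=0$, the box gain is $\max|k_1k_2-k_3|=1$, and it is continuous in $\eta$. Since $\|W\|<1$, the diagonal multiplier with $\lambda=\mathbf 1$ separates.

Set the three extra inputs to zero. We write each scalar random variable as its list of values on three equally likely outcomes:
$$x=\sigma_1=\sigma_3=f_3=z_3=(2,-1,-1),$$
$$f_1=(0,-1,0),\quad z_1=\tfrac13(1,-2,1),\quad \sigma_2=wz_1,\quad f_2=\tfrac w3(0,0,1),\quad z_2=\tfrac w9(-1,-1,2).$$
On each outcome, $f_j\in\{0,\sigma_j\}$. Also $\mathbb E\sigma=0$, $z=f-\mathbb Ef$ and $\sigma=Wz+Ux$. Lemma 1 and (3) give $\mathbb E|Vz|^2\le g\,\mathbb Ex^2$. Since $Vz=\frac19(-19,8,11)$, we obtain $g\ge91/81$. □

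*Proof of Theorem 2(ii). Step 1 (true gain).* We have $\det J_K=1+a^3k_1k_2k_3>0$. The vertices with one, two and three active neurons have gains $1$, $(a+\sqrt{a^2+4})/2$ and $(1-a+a^2)^{-1/2}$, respectively.

*Step 2 (diagonal multipliers).* Averaging over cyclic shifts reduces the question to $\lambda=\mathbf 1$. The symmetric part of $I+aC$ has least eigenvalue $1-a/2$.

*Step 3 (lower bound).* Let $i$ be uniform modulo $3$, and let $k=\min\{1,3/a\}$. Take
$$\sigma=3e_{i+1}-\mathbf 1,\qquad f=-ke_i,\qquad z=f-\mathbb Ef,\qquad x=\sigma-Wz=(1-ak/3)\sigma.$$
Lemma 1 gives $\mathbb E|z|^2\le g\,\mathbb E|x|^2$. For $a<3$, we have $|x|=(3-a)|z|$. For $a\ge3$, we have $x=0$ and $z\ne0$. In that case no gain is certified, so no multiplier separates.

*Step 4 (a certificate for $a<3$).* Let $S^\top=2I-C+2C^2$. The matrix $S^\top J_K+J_K^\top S$ has diagonal entries $4+4ak_j$ and entries $1+2ak_j-ak_{j+1}$ in positions $(j,j+1)$. It is positive definite when $a=0$, and also when $K\in\{0,I\}$. At $a=3$, the remaining vertices give, up to cyclic shifts,
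$$\begin{bmatrix}4&1&7\\1&4&-2\\7&-2&16\end{bmatrix},\qquad\begin{bmatrix}4&-2&7\\-2&16&4\\7&4&16\end{bmatrix}.$$
These have null vectors $(2,-1,-1)$ and $(4,1,-2)$ and positive definite leading $2\times2$ blocks. They are thus positive semidefinite. Affine interpolation in $a$ gives definiteness for $a<3$. Theorem 8 now applies, because centring only multiplies all $J_K$ on the left by one invertible matrix. □

### B.2 The angle law

**Lemma 13 (Gaussian alternatives).** *If no diagonal multiplier separates on $\mathfrak B(t)$, there is a nonzero centred Gaussian $z$ such that $\sigma=Wz$ satisfies*
$$\mathbb Ez_j^2\le t_j^2\,\mathbb E\sigma_j^2\qquad\text{for all }j. \tag{8}$$
*If $0\le g<\gamma_{\rm diag}(t)^2$, there is a nonzero centred Gaussian $(z,x)$ that satisfies (8) with $\sigma=Wz+Ux$, and also $\mathbb E|Vz+Dx|^2\ge g\,\mathbb E|x|^2$.*

*Proof.* Suppose that no convex combination of symmetric matrices $Q_i$ is negative definite. The minimax theorem gives $Z\succeq0$ of trace one with $\operatorname{tr}(Q_iZ)\ge0$ for all $i$. Take $Z$ as the covariance.

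For the first claim, use the forms $t_j^2\sigma_j^2-z_j^2$. For the second, add $|Vz+Dx|^2-g|x|^2$. A negative definite combination could be perturbed to give this last form positive weight, which would yield (3). □

**Lemma 14 (One violation).** *If $(u,v)$ is centred Gaussian and $\mathbb Eu^2\le t^2\,\mathbb Ev^2$ with $t\le1$, then $\Pr(|u|>|v|)\le\frac2\pi\arctan t$.*

*Proof.* The event says that $v-u$ and $v+u$ have opposite signs. It is null if either variable vanishes identically. Otherwise, by rotational invariance, its probability is $\vartheta/\pi$, where $\vartheta$ is their angle in $L^2$. Finally,
$$\cos\vartheta=\frac{\mathbb Ev^2-\mathbb Eu^2}{\sqrt{\mathbb E(v-u)^2\,\mathbb E(v+u)^2}}\ge\frac{\mathbb Ev^2-\mathbb Eu^2}{\mathbb Ev^2+\mathbb Eu^2}\ge\frac{1-t^2}{1+t^2}=\cos(2\arctan t).\qquad\square$$

*Proof of Theorem 3. Step 1 ((a) implies (b)).* By compactness, the model is well posed on $\mathfrak B(\rho)$ for some $\rho>1$. If no diagonal multiplier separates, take $z$ from Lemma 13. Lemma 14 gives
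$$\Pr\big(\exists j:\ |z_j|>\rho|\sigma_j|\big)\le\frac2\pi\sum_j\arctan(t_j/\rho)<1.$$
Since $z\ne0$ almost surely, some nonzero sample satisfies $z=KWz$ with $K\in\mathfrak B(\rho)$. This contradicts well-posedness.

*Step 2 (an extremal matrix).* Suppose that $s_j>0$ and $\sum_j\arctan s_j=\pi/2$. Choose unit complex numbers $y_0,\dots,y_m$ with consecutive angles $2\arctan s_j$. Then $y_m=-y_0$. For $z_j=y_j-y_{j-1}$, identity (7) gives $(T_mz)_j=y_j+y_{j-1}$, so
$$|z_j|=s_j|(T_mz)_j|.$$
For any diagonal multiplier on $\mathfrak B(s)$, its values at the real and imaginary parts of $(z,T_mz)$ sum to zero. Hence no such multiplier separates for $T_m$.

*Step 3 ((b) implies (a)).* If (a) fails, choose $c<1$ with $\sum_j\arctan(ct_j)=\pi/2$. Lemma 12 shows that $W=cT_m$ is well posed on $\mathfrak B(1)$. Step 2, with $s=ct$, excludes a separating diagonal multiplier on $\mathfrak B(t)$.

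*Step 4 (gain).* Let $0\le g<\gamma_{\rm diag}(t)^2$, take $(z,x)$ from Lemma 13, and put $y=Vz+Dx$. The event $E=\{|z_j|\le|\sigma_j|\text{ for all }j\}$ has probability at least $p$. On $E$, we have $z=K(Wz+Ux)$ with $K\in\mathfrak B(1)$. Thus $|y|\le\gamma_{\rm box}|x|$ there, and $\mathbb E|x|^2>0$.

The $u$-quantile of the modulus of a standard Gaussian is at least $u\sqrt{\pi/2}$. Applying this to each coordinate of $y$ gives
$$\gamma_{\rm box}^2\,\mathbb E|x|^2\ge\mathbb E\big[|y|^2 1_E\big]\ge\frac{\pi p^3}{6}\,\mathbb E|y|^2\ge\frac{p^3}{2}\,g\,\mathbb E|x|^2.\qquad\square$$

### B.3 Domination

*Proof of Proposition 4. Step 1 (separation).* Consider the sums of a positive semidefinite form and a diagonal multiplier on $\mathfrak B(2t/\pi)$. They form a closed cone, because both summand cones are closed and no nonzero diagonal multiplier is negative semidefinite. If $\Pi$ lies outside this cone, separation gives a centred Gaussian $(z,\sigma)$ with
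$$\mathbb E\,\Pi(z,\sigma)<0,\qquad \|z_j\|_{L^2}\le\tfrac2\pi t_j\|\sigma_j\|_{L^2}.$$

*Step 2 (admissible preimages).* Let $\mathcal G\subset L^2$ be the span of the coordinates of $(z,\sigma)$. The set $\{f:|f|\le t_j|\sigma_j|\}$ is convex and weakly compact. Its orthogonal projection onto $\mathcal G$ has support function $u\mapsto t_j\,\mathbb E|u\sigma_j|$.

Standard Gaussians $X,Y$ with correlation $r$ satisfy
$$\mathbb E|XY|=\tfrac2\pi\big(\sqrt{1-r^2}+r\arcsin r\big)\ge\tfrac2\pi.$$
The projected set therefore contains the ball of radius $\frac2\pi t_j\|\sigma_j\|_{L^2}$. So $z_j$ is the projection of some $f_j$ with $|f_j|\le t_j|\sigma_j|$. Lemma 1 contradicts Step 1. □

*Proof of Corollary 5.* Apply Theorem 3 to multiples of $W$, with $t=\tan(\pi/2m)$. This gives $r_{\rm box}\le\cot(\pi/2m)\,r_{\rm diag}$. For $W=T_m$, Lemma 12 gives $r_{\rm box}\ge1$, and Step 2 of the proof of Theorem 3 gives $r_{\rm diag}\le\tan(\pi/2m)$. Proposition 4 completes the proof. □

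### B.4 Expansion and hardness

Given $\kappa,\tau>0$, define an *expanded model* with neurons $(j,i)$, $1\le i\le L$. Put
$$\bar z_j=\frac\kappa\tau\sum_iz_{ji},\qquad \sigma=W\bar z+Ux+b.$$
Neuron $(j,i)$ has preactivation $\sigma_j+\kappa(T_Lz_{j\cdot})_i$, and the output is $V\bar z+Dx+c$. If the slopes satisfy $\kappa|k_{ji}|<1$, Lemma 12 determines group $j$ uniquely from $\sigma_j$ and gives
$$\bar z_j=\frac{h(\kappa k_{j\cdot})}{\tau}\,\sigma_j. \tag{9}$$

*Proof of Theorem 6. Step 1 (equivalence).* Take $\kappa=1/2$ and $\tau=\tanh(L\operatorname{artanh}\frac12)$. The effective slope in (9) ranges over exactly $[-1,1]$, which preserves well-posedness and the box gain. With absolute-value activations, all preactivations in group $j$ have the sign of $\sigma_j$. Hence $\bar z_j=|\sigma_j|$, and $F$ is unchanged.

*Step 2 (restriction of a certificate).* By Proposition 4, a one-block certificate of the expanded model gives a diagonal certificate on $\mathfrak B(2/\pi)$ with the same gain. Let $s^\pm$ be the positive preactivation vectors of a group when $\sigma_j=1$ and all its slopes equal $\pm2/\pi$. The effective slopes are $\pm t$, where
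$$t=\tau^{-1}\tanh\big(L\operatorname{artanh}\tfrac1\pi\big)\ge1-2e^{-L/2}.$$
Given any $(\bar z,x)$, put $\sigma=W\bar z+Ux$ and solve $\sigma_j=\alpha_j+\beta_j$, $\bar z_j=t(\alpha_j-\beta_j)$. Evaluate the certificate at $z_{j\cdot}=\frac2\pi(\alpha_js^+-\beta_js^-)$. The preactivations are then $\alpha_js^++\beta_js^-$, so the constraint of neuron $(j,i)$ equals
$$(2/\pi)^2s_i^+s_i^-\cdot4\alpha_j\beta_j=(2/\pi)^2s_i^+s_i^-\big(\sigma_j^2-\bar z_j^2/t^2\big).$$
This is a diagonal certificate for the original model on $\mathfrak B(t)$. It remains one when the box is shrunk.

*Step 3 (limit).* Suppose that weights $\lambda(t)$ certify a fixed gain as $t\uparrow1$. Setting $z=0$ in (3) gives $t^2\sum_j\lambda_j(t)(Ux)_j^2\le g|x|^2$. If $U$ has no zero row, the weights are bounded. A limit point certifies the same gain at $t=1$. □

*Proof of Proposition 7.* Let $\mathcal L$ be the Laplacian of a graph with $n\ge2$ vertices, and let $1\le q\le n^2$ be an integer. Take $2n$ neurons with
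$$\sigma^{(1)}=\frac1{4q}\mathbf 1\mathbf 1^\top z^{(2)},\qquad \sigma^{(2)}=\mathcal Lz^{(1)}.$$
Then $\det J_K=1-k^{(2)\top}\mathcal Lk^{(1)}/(4q)$. Since $\mathcal L\succeq0$, the maximum of this bilinear form on $\mathfrak B(r)$ is $4r^2\operatorname{MaxCut}$. The model is thus well posed on $\mathfrak B(r)$ exactly when $r^2\operatorname{MaxCut}<q$.

Expand with $\kappa=\tau=1$. For $r<1$, equation (9) turns the radius $r$ into $\tanh(L\operatorname{artanh}r)$. If $\operatorname{MaxCut}\le q$, the expanded model has $r_{\rm box}\ge1$. Otherwise,
$$r_{\rm box}\le\frac1L\operatorname{artanh}\sqrt{\frac q{q+1}}\le\frac{\ln(4q+4)}{2L}\le\frac nL.$$
Its width is $m=2nL$. For $L=\lceil(2n^2)^{1/\epsilon}\rceil$, the gap $L/n=m/(2n^2)$ exceeds $m^{1-\epsilon}$. □

## C PROOFS OF THE SOLVER RESULTS

### C.1 Certificates and iterations

*Proof of Theorem 8. (a) implies (b).* Add a small multiple of $2|\sigma|^2-|f|^2$ to a separating multiplier. It still separates. It is now strictly concave in $f$, and $\Pi(Kv,v)>0$ for $v\ne0$. Completing the square gives
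$$\Pi(f,\sigma)=|\sigma|_P^2-|f-N\sigma|_Q^2,\qquad P,Q\succ0. \tag{10}$$
Separation says that $|Wz|_P<|(I-NW)z|_Q$ for $z\ne0$. In particular, $I-NW$ is invertible.

Put $H=(I-WN)^{-1}$. Then $v-HJ_Kv=W(I-NW)^{-1}(K-N)v$, so for $v\ne0$,
$$|v-HJ_Kv|_P\le|(K-N)v|_Q<|v|_P.$$
Expanding the square gives (b) with $S=H^\top P$.

*(b) implies (c).* Take $H=\eta S^\top$ with small $\eta>0$. Uniformly over unit vectors and vertices, $|v-HJ_Kv|^2=1-2\eta\langle Sv,J_Kv\rangle+O(\eta^2)$. Convexity extends the bound to the box.

*(c) implies (a).* Let $\rho=\max_K\|I-HJ_K\|$ and $0<\eta<1-\rho^2$. The form
$$\Pi(f,\sigma)=\rho^2|\sigma|^2-|\sigma-H(\sigma-Wf)|^2+\eta(|\sigma|^2-|f|^2)$$
satisfies (2). It separates because $\Pi(z,Wz)=(\rho^2+\eta-1)|Wz|^2-\eta|z|^2$.

*From static to storage certificates.* Let $(g,\Pi)$ satisfy (3), and add a small multiple of the multiplier in (10). This raises the required $g$ by an arbitrarily small amount. The sum separates and again has the form (10), with $I-NW$ invertible. Use this $N$ in (4), and write $\Delta f=\Delta\phi(\sigma_k)$. Evaluating (3) at $(\Delta z_k,\Delta x_k)$ gives
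$$|\Delta y_k|^2-g|\Delta x_k|^2+|\Delta\sigma_{k+1}|_P^2\le|\Delta f-N\Delta\sigma_k|_Q^2\le|\Delta\sigma_k|_P^2,$$
which is (5).

*From storage to static certificates.* Let $(P,g,N)$ satisfy (5), and fix $g'>g$. For vectors $e,x$, put $z=(I-NW)^{-1}(e+NUx)$ and
$$q(e,x)=|Wz+Ux|_P^2+|Vz+Dx|^2-g'|x|^2.$$
Taking $\Delta\sigma_k=0$ in (5) shows that $q(0,\cdot)$ is negative definite. Thus $\max_xq(e,x)$ is a quadratic form $|e|_Q^2$, and $Q\succeq0$ because $q(e,0)\ge0$.

By (5), the form $\Pi=|\sigma|_P^2-|f-N\sigma|_Q^2$ satisfies (2). The inequality $q(e,x)\le|e|_Q^2$ at $e=z-N(Wz+Ux)$ is exactly (3) with $g'$. □

### C.2 The cutting-plane algorithm

We use two standard facts (Grötschel et al., 1988, Ch. 3).

- In dimension $d$, a central-cut update retains the chosen half of the ellipsoid and multiplies the volume by at most $e^{-1/(2d+2)}$.
- Suppose that a closed convex set lies in a given ball. Suppose also that an oracle returns, at each queried rational point, a rational half-space through that point containing the set. Then the rounded central-cut method encloses the set in an ellipsoid of volume at most $v$. Its running time is polynomial in $d$, the oracle's cost, and the encoding lengths of $v$ and the ball.

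*Proof of Theorem 9(i).* Put $\xi^\star=\sigma^\star/\varrho$ and $\theta^\star=S[I,\,-\xi^\star]$. Since $\|\theta^\star\|_F\le\sqrt2$, the ball $\mathcal K$ of radius $\eta$ about $\theta^\star$ lies in the initial ball.

Consider a query with $s=|\xi-\xi^\star|\ge\epsilon/\varrho$. Write $r=R(\varrho\xi)\ne0$ and $n=|(\xi,1)|$. Then $n\le s+2\le3s\varrho/\epsilon$, so $\delta s\ge2\eta n$. For every $\theta'\in\mathcal K$, condition (6) gives
$$\langle r,\theta'(\xi,1)\rangle\ge(\delta s-\eta n)|r|\ge\eta n|r|.$$
At the centre we have $\theta(\xi,1)=-\eta'\xi$, so $\langle r,\theta(\xi,1)\rangle\le\eta n|r|$. The cut therefore retains all of $\mathcal K$.

With $d=m(m+1)$, comparing volumes allows at most $2d(d+1)\ln(2/\eta)$ such steps before the first query within $\epsilon$ of $\sigma^\star$. □

*Proof of Theorem 9(ii).* Let $n$ be the input length.

*Step 1 (a margin).* By the determinant bound, a positive definite rational matrix of bit length $l$ has least eigenvalue at least $2^{-\operatorname{poly}(l)}$. The perturbation leading to (10) can therefore have length $\operatorname{poly}(n,B)$. Centring and the formulas for $N,P,H,S$ involve a fixed number of matrix operations, so $S$ also has polynomial length.

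Apply the same eigenvalue bound to $S^\top J_K+J_K^\top S$ at each vertex. It extends to the box by convexity. Since $R(\sigma)=J_K(\sigma-\sigma^\star)$ for some $K$, normalizing $S$ gives (6) with $\delta\ge2^{-\operatorname{poly}(n,B)}$.

*Step 2 (exact recovery).* The equilibrium exists by Proposition 11, and it solves $J_K\sigma^\star=Ux+b$ for some vertex $K$. Cramer's rule gives a computable $l=\operatorname{poly}(n)$ such that $|\sigma^\star|\le2^l$ and all nonzero coordinates exceed $2^{-l}$ in modulus. Take $\varrho=2^l$ and $\epsilon=2^{-l}$.

After each query, solve the linear system for its activation pattern and test whether the solution is an equilibrium. A query within $\epsilon$ of $\sigma^\star$ has the correct signs on the support of $\sigma^\star$, so this test then succeeds.

*Step 3 (bit complexity).* Use the rounded central-cut method, and abandon a run when the volume falls below that of a ball of radius $\eta$. If $\delta$ satisfies (6), every unsuccessful query gives a cut that retains $\mathcal K$. Such a run must therefore succeed. Try $\delta=2^{-2^i}$ for $i=0,1,\dots$. By Step 1, the total time is $\operatorname{poly}(n,B)$. □

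### C.3 Handicap and the threshold iteration

*Proof of Proposition 10. Step 1 (the model).* Put $\epsilon=2^{-n}$ and
$$a_1=(\tfrac12,\tfrac12),\quad a_2=(\tfrac12,-\tfrac12),\quad a_3=(\epsilon,0),\quad a_4=(0,\epsilon).$$
The maximum of $|\sum_j\pm a_j|^2$ is $\nu=(1+\epsilon)^2+\epsilon^2$. Define $c$ by $1/c=\nu+\epsilon^3=(1+\epsilon)(1+\epsilon+\epsilon^2)$.

For $z=(z^{(1)},z^{(2)})\in\mathbb R^4\times\mathbb R^4$, put $Y(z)=\sum_jz_j^{(1)}a_j$ and $\Sigma(z)=\sum_jz_j^{(2)}$. In centred slopes, define $\sigma=Wz$ by
$$\sigma^{(1)}=c\,\Sigma(z)\mathbf 1,\qquad \sigma^{(2)}_j=\langle a_j,Y(z)\rangle.$$

*Step 2 (the multiplier).* For arbitrary $\sigma$, put $s=\sigma_1^{(1)}$ and $y=(\sigma^{(2)}_1+\sigma^{(2)}_2,\ \sigma^{(2)}_1-\sigma^{(2)}_2)$. Let $e=\sigma-(s\mathbf 1,(\langle a_j,y\rangle)_j)$. If $|f_j|\le|\sigma_j|$ for all $j$, then
$$|Y(f)|\le\sqrt\nu\,|s|+2|e|,\qquad |\Sigma(f)|\le\sqrt\nu\,|y|+2|e|.$$
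Let $\nu'=\nu+\epsilon^3/2$. Young's inequality gives an integer $A=O(\epsilon^{-3})$ for which
$$\Pi(f,\sigma)=\nu's^2-|Y(f)|^2+c\big(\nu'|y|^2-\Sigma(f)^2\big)+A|e|^2$$
satisfies (2). At $(z,Wz)$, it equals $(c\nu'-1)(c\,\Sigma(z)^2+|Y(z)|^2)$, which is at most $-\Omega(\epsilon^3)|Wz|^2$. Adding a sufficiently small constant times $\epsilon^3(|\sigma|^2-|f|^2)$ gives a separating multiplier of length $O(n)$.

*Step 3 (the handicap).* The corresponding LCP matrix is $M=(I-W)(I+W)^{-1}$. For $p=(z+Wz)/2$, we have $4p_j(Mp)_j=z_j^2-\sigma_j^2$.

Choose $z^{(1)}=(1,1,1+\epsilon,0)$ or $z^{(1)}=(1,-1,0,1+\epsilon)$, and in each case put $z_j^{(2)}=|\sigma_j^{(2)}|$. Then $\sigma^{(1)}=\mathbf 1$. The only nonzero terms $z_j^2-\sigma_j^2$ belong to neurons $3$ and $4$ of the first group. They are $(2\epsilon+\epsilon^2,-1)$ in the first case and $(-1,2\epsilon+\epsilon^2)$ in the second.

Diagonal scaling multiplies these coordinates by fixed positive weights. In at least one case, the ratio of the negative term's magnitude to the positive term is then at least $1/(3\epsilon)$. □

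*Proof of Proposition 11.* The set $\{J_K^\top r:K\in\mathfrak B(1)\}$ is a box, and $d$ is its point of least norm. Thus $|d|\ge\ell|r|$, and $\langle d,J_K^\top r\rangle\ge|d|^2$ for every $K$. For some $K$ we have $R(\sigma^+)=r-J_Kd/L_0^2$. Since $\|J_K\|\le L_0$,
$$|R(\sigma^+)|^2\le|r|^2-|d|^2/L_0^2\le(1-\ell^2/L_0^2)|r|^2.$$
The steps are summable because $|d|\le|r|$, so the iterates converge to a zero of $R$. Uniqueness follows from $|R(\sigma)-R(\tilde\sigma)|\ge\ell|\sigma-\tilde\sigma|$. □
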